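# THE FACILITY LOCATION FORMULATION FOR LOT-SIZING NETWORKS WITH SERVICE LEVELS: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the facility location (multi-commodity) formulation of single-item uncapacitated lot sizing on a supply network, with arbitrary nonnegative time-varying costs. Designated facilities have setups for stocks and backorders, such as those needed to model a ready-rate constraint. For every fixed network, we determine how the worst-case integrality gap grows with the horizon $n$. The gap is $\Theta(\log n)$ if a designated facility ships to another facility, or if a directed cycle of the network can reach at least three facilities. In all other cases it is bounded independently of $n$. In particular, it is bounded for the classical acyclic multi-echelon models, even with service levels at their end facilities. In contrast, for one supplier and one retailer, the relaxation can report a supplier ready rate near 100% when every plan of comparable cost has a ready rate near 0%. The logarithmic lower bounds use data that vary exponentially over the horizon.

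**Keywords:** Lot sizing, service levels, fixed-charge networks, multi-commodity formulation, integrality gap

## 1. Introduction

A ready-rate contract limits the number of periods in which a supplier has unfilled orders. To model it, one attaches a binary setup variable to the backlog of each period. Gade and Küçükyavuz [8] study this model for a single facility. They extend the facility location formulation (FL) to setups for stocks and backorders, observe very small gaps in their experiments, and conjecture that FL is tight when the service constraint itself is relaxed.

A supplier who signs such a contract usually delivers to a business that keeps its own inventory. FL extends to any supply network, but it is not tight even for two facilities in series [14, 19]. The relevant question is then how much it can lose, and whether the loss accumulates over the horizon.

In this paper, we answer this question, up to constant factors, for every fixed supply network in the single-item uncapacitated setting with nonnegative costs. The answer depends on where the service level is imposed. In an acyclic network, setups for stocks and backorders at facilities that supply no other facility leave the gap bounded. At a facility that supplies another, they make the worst-case gap grow logarithmically. No fixed network has a faster rate of growth. Our results concern ratios, and we do not address exactness for one facility.

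### 1.1. Related Literature.

Krarup and Bilde [10] prove that FL is tight for uncapacitated lot sizing. Pochet and Wolsey [15] treat backlogging, and Van Vyve and Ortega [17] treat fixed charges on stocks (see also [7]). Rardin and Wolsey [16] describe the projection of the multi-commodity formulation by dicut collection inequalities, so our lower bounds also limit what those inequalities can achieve.

Zangwill [18] solves serial systems by dynamic programming. Melo and Wolsey [14] and Zhang, Küçükyavuz and Yaman [19] give tight extended formulations for two echelons that are larger than FL. Levi et al. [11, 12] obtain constant integrality gaps for assembly and one-warehouse multi-retailer systems, under stationarity assumptions on setup costs and monotonicity assumptions on holding costs. We know of no earlier horizon-independent bound for general acyclic networks with arbitrary costs. Nor do we know of an earlier example with an unbounded gap on a fixed supply network.

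For single-source fixed-charge networks with $k$ demand nodes, the gap is $\mathcal O(\log k)$ in undirected graphs [4]; see [9] for recent work on the undirected problem. It can be $\Omega(\sqrt k)$ in directed graphs [20]. For planar directed graphs, Chekuri et al. [3] prove a bound of $\mathcal O(\log^2 k)$ without unit costs, and Chekuri and Jain [2] obtain polylogarithmic guarantees with them. We show that the gap with unit costs is $\Theta(\log k)$ on directed graphs of any fixed pathwidth at least three. Our lower-bound graph is planar and acyclic.

Several of our tools are borrowed. The lower bounds of Chuzhoy et al. [5] for general undirected graphs let one customer use a path as a whole while others use its pieces, and they encode priorities by geometric costs. We realize these ideas on two facilities by letting costs expire in the binary pattern of Fenwick [6]. Our upper bounds use the filtering of Lin and Vitter [13]. Making progress by means of a path that meets consecutive bags is a standard device for bounded pathwidth [1].

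### 1.2. Outline.

In Section 2 we define the model and state the dichotomy. Section 3 gives the lower bounds, and Section 4 gives a logarithmic upper bound for all networks. In Section 5 we prove the horizon-independent bounds and complete the dichotomy. Section 6 lists open problems.

## 2. Lot Sizing on a Supply Network

Let $[a,b]=\{a,\dots,b\}$. A *supply network* is a directed graph $D$, without loops, on $w$ facilities. Let $S$ be the set of facilities that have setups for stocks and backorders. For a horizon $n$, the graph $G$ has a source $0$ and a node $(i,t)$ for each facility $i$ and period $t\in[1,n]$. Its arcs are

- production arcs $0\to(i,t)$;
- shipment arcs $(i,t)\to(j,t)$, for arcs $ij$ of $D$;
- stock arcs $(i,t)\to(i,t+1)$;
- backlog arcs $(i,t+1)\to(i,t)$.

An instance may omit any of these arcs. Each arc $a$ has a fixed cost $f_a\ge0$ and a unit cost $c_a\ge0$, which we also call its length. The stock and backlog arcs of facilities outside $S$ have $f_a=0$, and we call them *free*. Each node $v$ in a set $T$ has a demand $d_v>0$.

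A *plan* is a set $H$ of arcs that contains a path from $0$ to every $v\in T$. Let $\operatorname{dist}_H(v)$ be the length of a shortest such path. The cost of $H$ is its fixed cost $f(H)$ plus its variable cost $\sum_{v\in T}d_v\operatorname{dist}_H(v)$. The relaxation FL is

$$\min\ \sum_a f_ax_a+\sum_{v\in T}d_v\sum_a c_az^v_a \tag{1}$$

$$z^v\text{ is a unit flow from }0\text{ to }v,\qquad v\in T, \tag{2}$$

$$0\le z^v_a\le x_a\le1,\qquad v\in T,\ a\in G. \tag{3}$$

For $w=1$, this is the multi-commodity form of the formulation in [8]. A ready-rate constraint at a facility $i\in S$ is

$$\sum_{a\text{ a backlog arc of }i}x_a\le\kappa_i. \tag{4}$$

As in [8], we first study the model in which setups have costs. We return to (4) in Corollaries 4 and 9.

Let $\Gamma(D,S,n)$ be the supremum of the ratio of the optimal plan cost to the optimal value of (1)–(3), over feasible instances in which the latter is positive.

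**Theorem 1.** *Fix $D$ and $S$. Then $\Gamma(D,S,n)=\Theta(\log n)$ as $n\to\infty$ if at least one of the following holds:*

*(a) some facility in $S$ has an outgoing arc in $D$;*

*(b) at least three facilities are reachable from some directed cycle of $D$, counting those on the cycle.*

*Otherwise, $\Gamma(D,S,n)$ is bounded by a constant that depends only on $w$.*

For example, without setups for stocks or backorders, two plants with mutual transshipment have a bounded gap. Three such plants have a logarithmic gap.

The following notation is used in all upper bounds. For a feasible solution $(x,z)$ of FL, let

$$F=\sum_af_ax_a,\qquad L_v=\sum_ac_az^v_a.$$

An *$(\alpha,\beta)$-rounding* of $(x,z)$ is a plan $H$ with $f(H)\le\alpha F$ and $\operatorname{dist}_H(v)\le\beta L_v$ for all $v\in T$. Its cost is at most $\max\{\alpha,\beta\}$ times that of $(x,z)$.

All paths are simple. A *packing* is an assignment $\mu$ of nonnegative weights to paths such that

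$$\sum_{P\ni a}\mu_P\le2x_a\qquad\text{for every arc }a\text{ that is not free.} \tag{5}$$

Its *mass* is its total weight. Every packing satisfies $\sum_P\mu_Pf(P)\le2F$.

Decompose $z^v$ into paths and cycles, and discard the cycles. By Markov's inequality, the paths of length at most $2L_v$ carry at least half of the flow. Rescaling them gives a packing of mass one, which we call the *filtered packing* of $v$.

## 3. Service Levels at a Supplier

Consider one supplier that ships to one retailer. Let $n=2^N$, let $g\ge0$ and $K\ge1$ be integers, and let $M\ge2n$. For a positive integer $p$, let $2^{\nu(p)}$ be the largest power of two dividing $p$.

A *checkpoint* is a multiple $p\in[1,n-1]$ of $2^{g+1}$. Its expiry period is

$$e(p)=p+2^{\nu(p)-g}.$$

We say that $p$ is *alive* in period $t$ if $p\le t<e(p)$. The instance is defined as follows.

- Both facilities have all their stock arcs, at unit cost zero.
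- For each checkpoint $p$, there is a shipment arc in period $p$ and a production arc at the supplier in period $p+1$. Both have unit cost $M^{-2e(p)}$. There are no other arcs.
- The retailer has demand $M^{2t+1}$ in each period $t$ in which at least $K+1$ checkpoints are alive. We identify $T$ with this set of periods.
- Each stock arc of the supplier has fixed cost one. All other fixed costs are zero.

Suppose that the demand of period $t$ uses an arc of a checkpoint $p\le t$. It pays at most $1/M$ for that arc if $p$ is alive in period $t$, and at least $M$ otherwise.

**Example 1.** Let $N=5$, $g=0$ and $K=2$. In period 22, the live checkpoints are 16, 20 and 22. Half of this demand can be held by the supplier from period 17 to 20, and half from period 21 to 22. In period 28, the live checkpoints are 16, 24 and 28. Half of this demand can be held from period 17 to 24, and half from period 25 to 28. Thus the same half-open stock arcs provide two routes for one demand and part of a single route for another.

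**Proposition 2.** *In this instance:*

*(i) FL has a feasible solution with $x_a=1/K$ on every stock arc of the supplier and variable cost at most one;*

*(ii) every plan with variable cost less than $M$ contains at least $|T|/(1+2^{-g})$ stock arcs of the supplier.*

*Proof.* (i) For $t\in T$, choose live checkpoints $p_0<\dots<p_K$. For each $j\in[1,K]$, produce a fraction $1/K$ of the demand in period $p_{j-1}+1$, ship it in period $p_j$, and hold it at the retailer until period $t$. These $K$ routes share no stock arc of the supplier. Hence we may set $x_a=1/K$ on those arcs and $x_a=1$ elsewhere. Each demand pays at most $2/M$, so the variable cost is at most $2n/M\le1$.

(ii) Divide the supplier's stock arcs in the plan into maximal runs of consecutive arcs. A shortest path to a demand period $t$ produces in some period $p+1$ and ships in some period $q$, where $p<q\le t$ are checkpoints. Both are alive in period $t$, because the variable cost is less than $M$. Since $q\ge p+2$, the path uses a run.

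Suppose that this run leads from period $a$ to period $b$, so that it has $\lambda=b-a$ arcs. Then $a-1\le p<q\le b$ and $t\ge a+1$. Let $p'\in\{p,q\}$ have the smaller value of $\nu$. Then $2^{\nu(p')}$ divides $q-p$, and $q-p\le\lambda+1$. Therefore

$$a+1\le t\le e(p')-1\le b-1+2^{-g}(\lambda+1).$$

It follows that the run serves at most $\lambda-1+2^{-g}(\lambda+1)\le(1+2^{-g})\lambda$ demand periods. Summing over the runs proves (ii). □

We now choose $K$. Let $J=\lfloor(N-1)/(g+1)\rfloor$, and draw $t$ uniformly from $[0,n-1]$. For $j\in[1,J]$, consider the event that bit $j(g+1)$ of $t$ is one and the next $g$ lower bits are zero. These $J$ events are independent, and each has probability $2^{-g-1}$.

When the $j$th event occurs, clearing the bits of $t$ below position $j(g+1)$ gives a checkpoint that is alive in period $t$. Different values of $j$ give different checkpoints. By Chebyshev's inequality, for fixed $g$ and $N\to\infty$,

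$$K=\lfloor2^{-g-1}J-J^{2/3}\rfloor\quad\text{gives}\quad|T|=(1-o(1))\,n. \tag{6}$$

**Theorem 3.** *For two facilities in series, the worst-case gap of FL is at least $(\frac14-o(1))\log_2n$. This holds when the only fixed costs are unit charges on the supplier's stock arcs, and also when they are unit charges on its backlog arcs.*

*Proof.* Take $g=0$, $M=2n$ and $K$ as in (6), so that $K=(\frac12-o(1))N$. By Proposition 2, FL has value at most $n/K+1$. Every plan costs at least $\min\{M,|T|/2\}=(\frac12-o(1))n$. This proves the bound when $n$ is a power of two. For other horizons, leave the extra periods empty. Reversing time turns stock arcs into backlog arcs and gives the second statement. □

For service levels the conclusion is stronger.

**Corollary 4.** *For every $\varepsilon\in(0,\frac12)$ and $C\ge1$, there is an instance with one supplier, one retailer and no fixed costs that has the following properties. FL, with constraint (4) requiring a supplier ready rate of at least $1-\varepsilon$, has value at most one. Every plan with a supplier ready rate of at least $\varepsilon$ costs at least $C$.*

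*Proof.* Reverse time in the construction and remove the fixed costs. Fix $g$ with $1/(1+2^{-g})>1-\varepsilon$, and let $M=\max\{2n,C\}$. For large $N$, (6) gives $n/K\le\lfloor\varepsilon n\rfloor$ and $|T|/(1+2^{-g})>(1-\varepsilon)n$. Apply Proposition 2. □

The graph in Theorem 3 is a subgraph of a ladder with the source joined to one side. It is planar and acyclic, and has pathwidth at most three. Its data have $\mathcal O(n\log n)$ bits each. If all numerators and denominators must be polynomial in $n$, we can use only $\Theta(\log n/\log\log n)$ of the periods. The gap is then still $\Omega(\log\log n)$.

### 3.1. Networks with Cycles.

Shipments around a cycle can take the place of setups for stocks.

**Proposition 5.** *Under condition (b) of Theorem 1, $\Gamma(D,\emptyset,n)=\Omega(\log n)$.*

*Proof.* Let the cycle be $1\to2\to\dots\to r\to1$. Take the stock version of the instance in Theorem 3, and insert $2r$ new periods between each pair of consecutive periods. In the original periods, the supplier is facility 1. We replace each stock arc by a path of length zero through the new periods.

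If $r=2$, some arc leaves the cycle, say $1\to3$. The retailer stays at facility 3. The supplier's path moves to facility 2 in one new period and returns in another.

If $r\ge3$, the retailer is facility 2 in the original periods. In the new periods, the retailer's path and the supplier's path alternately advance by one shipment along the cycle, the retailer first. They never meet, because $r\ge3$. After $2r$ moves they are back at facilities 2 and 1.

In both cases, put the unit fixed charge on one shipment of each supplier path, and omit all unused arcs. The resulting graph is a subdivision of the original one, and both optimal values are unchanged. The horizon grows by a factor of at most $2r+1$. □

## 4. A Logarithmic Upper Bound

The result of this section holds for any single-source fixed-charge network with nonnegative costs. A *path decomposition* of $G-0$ is a sequence of node sets $B_1,B_2,\dots$, called bags, with two properties. The indices of the bags containing any given node form a nonempty interval, and the two ends of any arc lie in a common bag.

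**Theorem 6.** *Suppose that $G-0$ has a path decomposition whose bags have at most $b$ nodes, and let $k=|T|$. Every feasible solution of FL has an $(\alpha,\beta)$-rounding with*

$$\alpha=4(2b+1)\ln(k+1),\qquad\beta=8b.$$

*Given the decomposition, it can be found in polynomial time.*

*Proof.* If $F=0$, take one path from each filtered packing. So assume that $F>0$.

For each node $u\ne0$, fix the index $j(u)$ of a bag containing it. Let $W_j$ be the sum of $f_ax_a$ over the arcs whose head $u$ has $j(u)=j$. For a set $I$ of indices, write $W(I)=\sum_{j\in I}W_j$. The $W_j$ sum to $F$.

For a path $P$, let $I(P)$ be the set of indices of the bags that contain a node of $P$ other than its first node. This set is an interval.

*Finding an inexpensive path.* Let $\mu$ be a packing of mass one whose paths end at $v$ and have at least one arc. We claim that some path $P$ in its support satisfies

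$$f(P)\le4\ln(k+1)\,\bigl(W(I(P))+F/k\bigr). \tag{7}$$

Let $U_j$ be the total weight of the indices between $j(v)$ and $j$, both included. If $P$ contains an arc counted in $W_j$, then $I(P)$ contains both $j$ and $j(v)$, so $W(I(P))\ge U_j$. By (5),

$$\sum_P\mu_P\frac{f(P)}{W(I(P))+F/k}\le2\sum_j\frac{W_j}{U_j+F/k}.$$

The $j$th term of the last sum is at most $\ln(U_j+F/k)-\ln(U_j-W_j+F/k)$. These differences telescope to at most $\ln(k+1)$ over $j\ge j(v)$, and likewise over $j\le j(v)$. This proves the claim.

*The algorithm.* Let $\Lambda_v$ be the least integer power of two that is at least $2L_v$, with $\Lambda_v=0$ if $L_v=0$. Group the demand nodes by $\Lambda_v$, and process the groups in increasing order. Start with $H=\emptyset$, and let $R$ denote the set of nodes reachable from $0$ in $H$. While the current group has a node outside $R$, perform the following round.

1. For each such node $v$, replace every path of its filtered packing by the suffix that starts at its last node in $R$. Choose a suffix $P_v$ that satisfies (7).
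2. Select an inclusion-minimal subfamily of the intervals $I(P_v)$ that has the same union.
3. Add the selected paths to $H$.

*Fixed cost.* By minimality, each index lies in at most two of the intervals selected in a round. Every bag whose index lies in their union gains a new node of $R$. This happens at most $b$ times for each bag. Hence the sum of $W(I(P))$ over all paths ever selected is at most $2bF$. Each demand node has its path selected at most once. Summing (7) gives $f(H)\le4\ln(k+1)(2b+1)F$.

*Distances.* In every round that begins with a node $v$ of the current group outside $R$, the bag $B_{j(v)}$ gains a node of $R$. Thus each group needs at most $b$ rounds. A round for the group with value $\Lambda$ increases the largest distance to a node of $R$ by at most $\Lambda$. Summing over the groups up to that of $v$ gives $\operatorname{dist}_H(v)\le2b\Lambda_v\le8bL_v$. □

For lot sizing, take each bag to consist of the nodes of two consecutive periods. Then $b\le2w$ and $k\le wn$, so every supply network satisfies

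$$\Gamma(D,S,n)=\mathcal O\bigl(w\log(wn+1)\bigr). \tag{8}$$

## 5. Service Levels at the End Facilities

We now remove the dependence on the horizon. The next theorem includes the classical acyclic multi-echelon models, in which $S=\emptyset$. Backlogging and demands at intermediate facilities are allowed.

**Theorem 7.** *Suppose that $D$ is acyclic, that its directed paths have at most $h$ facilities, and that no facility in $S$ has an outgoing arc. Then every feasible solution of FL has a $((40hw)^h,\,6h)$-rounding.*

We process one facility at a time. The routes into it are packed greedily, and the choice among them becomes an interval covering problem. The main step is to show that most routes that block a node's own routes can serve that node instead.

*Proof.* The *depth* of a facility is the largest number of facilities on a path of $D$ that ends there. A node $u$ has the depth $\delta(u)$ of its facility, and $\delta(0)=0$. Let

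$$\theta_j=(32hw)^{j-h},\qquad j\in[0,h].$$

Initially, $H$ consists of all free arcs. We process the facilities in topological order. Immediately after processing a facility, we give each of its nodes the label $\ell(u)=\operatorname{dist}_H(u)$, which may be infinite. Labels are never changed, so they remain upper bounds on the distances in $H$. We set $\ell(0)=0$.

For $\Lambda\ge0$, a labeled node $u\neq0$ is *$\Lambda$-served* if $\ell(u)\le(3\delta(u)-1)\Lambda$. A *$\Lambda$-route* is a path of length at most $\Lambda$ whose first arc is a production or shipment arc, and whose first node $u$ satisfies $\ell(u)\le3\delta(u)\Lambda$. Both properties persist when $\Lambda$ increases. We maintain the following for every node $v$ of a processed facility and every $\Lambda\ge0$:

$$\text{if some packing of }\Lambda\text{-routes ending at }v\text{ has mass at least }\theta_{\delta(v)},\text{ then }v\text{ is }\Lambda\text{-served.} \tag{9}$$

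Let $i$ be the next facility, let $\delta$ be its depth, and write $\theta=\theta_\delta$. Routes that end at $i$ start at labeled nodes of depth less than $\delta$.

Call a node $v$ of $i$ *active* if the hypothesis of (9) holds for some $\Lambda$. There are finitely many paths, so there is a least such value $\Lambda_v$. Fix a packing that attains it. It suffices to make every active node $v$ $\Lambda_v$-served.

*Step 1: Windows.* Let $v=(i,t)$ be active. Its packing has mass at least $\theta/2$ on routes that enter $i$ in periods at most $t$, or on routes that enter in periods at least $t$. Call $v$ a *left* node in the first case and a *right* node otherwise. We describe left nodes. Right nodes are symmetric, with backlog arcs in place of stock arcs.

Let $p$ be the first period such that mass at least $\theta/4$ enters $i$ in periods at most $p$, and let $J_v=[p,t]$. Then:

- mass at least $\theta/4$ enters $i$ during $J_v$;
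- every stock arc from $(i,p)$ to $v$ carries mass at least $\theta/4$;
- these stock arcs have total length at most $\Lambda_v$.

Add to $H$ all stock and backlog arcs of $i$ with $2x_a\ge\theta/4$. This costs at most $8F/\theta$. Now $H$ contains the stock arcs across each left window and the backlog arcs across each right window.

*Step 2: Trimming.* Keep the routes of $v$ that enter $i$ during $J_v$, and end each at the node where it enters $i$. The interior nodes of such a route belong to facilities of depth less than $\delta$. These facilities have outgoing arcs, so their stock and backlog arcs are free.

If the route has a $\Lambda_v$-served interior node, let $u$ be the last one. Let $u'$ be the node at which the route leaves the facility of $u$. Since the free arcs have always been in $H$,

$$\ell(u')\le\ell(u)+\Lambda_v\le3\delta(u')\Lambda_v.$$

Delete the part of the route before $u'$.

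We obtain a packing $\mu^v$ of mass at least $\theta/4$. It consists of $\Lambda_v$-routes that end during $J_v$ and have no $\Lambda_v$-served interior node. Each begins and ends with a production or shipment arc. Each has at most $h$ such arcs, and all its other arcs are free.

*Step 3: A common packing.* Start with $y=0$, and take the active nodes in nondecreasing order of $\Lambda_v$. For each route $P$ of $\mu^v$, increase $y_P$ as far as (5) allows. Let $y^v$ be the packing just after $v$ is handled. All its routes are $\Lambda_v$-routes. Moreover, every route of $\mu^v$ contains an arc that is saturated by $y^v$.

Let $u$ be a node of depth less than $\delta$. We claim that, in both $\mu^v$ and $y^v$, the routes with $u$ as an interior node have mass at most $\theta_{\delta-1}$.

For $\mu^v$, if such routes exist, then $u$ is not $\Lambda_v$-served. Their prefixes ending at $u$ form a packing of $\Lambda_v$-routes, so the claim follows from (9).

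For $y^v$, let $v'$ be the last node handled so far whose packing $\mu^{v'}$ has a route with interior node $u$. Then $u$ is not $\Lambda_{v'}$-served. All the routes in question are $\Lambda_{v'}$-routes, so (9) applies again.

Say that a route *straddles* $J_v$ if it has nodes in periods both inside and outside $J_v$. Such a route contains a stock or backlog arc across the boundary of $J_v$. It therefore has an interior node in one of the two end periods of $J_v$. There are at most $2w$ such nodes. In either packing, the straddling routes thus have mass at most

$$2w\theta_{\delta-1}=\frac{\theta}{16h}. \tag{10}$$

Let $A$ be the set of production and shipment arcs in the periods of $J_v$ that are saturated by $y^v$. The routes of $\mu^v$ that do not straddle $J_v$ have mass at least $3\theta/16$, and each contains an arc of $A$. Hence

$$\frac{3\theta}{16}\le\sum_{a\in A}2x_a=\sum_{a\in A}\sum_{P\ni a}y^v_P\le h\sum_{P:\,P\cap A\ne\emptyset}y^v_P.$$

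A route that meets $A$ either straddles $J_v$ or ends during $J_v$. By (10), the final packing $y\ge y^v$ satisfies

$$\sum\{y_P:\ P\text{ is a }\Lambda_v\text{-route that ends during }J_v\}\ge\frac{\theta}{8h}. \tag{11}$$

*Step 4: Interval covering.* For a route $P$ of $y$, let $t_P$ be its last period. Let $\gamma_P$ be its length plus the label of its first node.

Consider a maximal interval of periods joined by stock arcs of $i$ in $H$. Let $C(t)$ be the length of these arcs from the start of the interval to period $t$. Within this interval, say that $P$ *covers* the left node $v=(i,t)$ if

$$t_P\le t\qquad\text{and}\qquad\gamma_P-C(t_P)\le r_v:=(3\delta-1)\Lambda_v-C(t).$$

Adding such a route to $H$ makes $v$ $\Lambda_v$-served. Every route counted in (11) covers $v$, because $\gamma_P\le(3\delta-2)\Lambda_v$ and $C(t)-C(t_P)\le\Lambda_v$. Thus $(8h/\theta)y$ is a fractional cover of the left nodes.

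Discard $v$ if an earlier left node $v'$ of the same interval has $r_{v'}\le r_v$, since every route covering $v'$ then covers $v$. For the remaining nodes, $r_v$ decreases with time. Each route therefore covers consecutive nodes, and the covering matrix is totally unimodular. It follows that all left nodes can be covered by routes of total fixed cost at most

$$\frac{8h}{\theta}\sum_Py_Pf(P)\le\frac{16hF}{\theta}.$$

Add these routes to $H$, and do the same for the right nodes. This establishes (9) for facility $i$, at a total cost of at most $(8+32h)F/\theta\le40hF/\theta$.

Summing over the facilities gives $f(H)\le40hw(32hw)^{h-1}F\le(40hw)^hF$. Finally, the filtered packing of $v\in T$ has mass one and consists of $2L_v$-routes. By (9), $\operatorname{dist}_H(v)\le6hL_v$. □

If neither condition of Theorem 1 holds, every directed cycle of $D$ consists of two facilities that ship only to each other. Such pairs can be reduced to the acyclic case.

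**Proposition 8.** *If neither (a) nor (b) holds, every feasible solution of FL has an $(\alpha,\beta)$-rounding in which $\alpha$ and $\beta$ depend only on $w$.*

*Proof.* See Appendix A. □

*Proof of Theorem 1.* The lower bounds under (a) and (b) are Theorem 3 and Proposition 5. The matching upper bound is (8). Proposition 8 covers all other networks. □

The upper bounds extend to explicit service constraints, with a proportional relaxation of the number of backlog periods.

**Corollary 9.** *Let $(x,z)$ be feasible for FL and satisfy (4) for all $i\in S$. Let $(\alpha,\beta)$ be given by Theorem 6, Theorem 7 or Proposition 8, under its hypotheses, and put $\alpha'=(|S|+1)\alpha$. Then $(x,z)$ has an $(\alpha',\beta)$-rounding with at most $\alpha'\kappa_i$ backlog periods at each $i\in S$.*

*Proof.* Delete the arcs with $x_a=0$. Let $\chi_i$ be the incidence vector of the backlog arcs of $i$. Apply the rounding with the fixed-cost vector $f/F+\sum_{i\in S}\chi_i/\kappa_i$. A term with denominator zero is omitted, since its numerator vanishes on the remaining arcs. The new fixed cost of $x$ is at most $|S|+1$. Each term therefore has value at most $\alpha'$ on the resulting plan. □

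## 6. Conclusions

We have determined the order of growth in the horizon of the worst-case gap of FL, for every fixed supply network in the single-item uncapacitated model. Only constant and logarithmic growth occur. In acyclic networks, the two cases are separated by whether a facility with setups for stocks or backorders supplies another facility.

Three questions remain. First, we have not optimized the constant in Theorem 7. Some dependence on $w$ is necessary, since a single period with two echelons contains set covering, but we do not know whether a polynomial bound holds. Second, for polynomially bounded data, our bounds in the logarithmic case are $\Omega(\log\log n)$ and $\mathcal O(\log n)$. Third, it would be useful to find valid inequalities that restore a constant gap when a supplier has a service constraint. By Theorem 3, inequalities implied by FL cannot do so.

## Appendix A. Proof of Proposition 8

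Consider a pair of facilities, named 1 and 2, that ship only to each other. Neither belongs to $S$, so their stock and backlog arcs are free. Call the shipments between them *rungs*. We buy two paths through the pair and use them to shortcut paths with many rungs. We then unroll the pair into an acyclic network.

### A.1. Highways.

Form a network from the rungs, with capacities $2x_a$, and the stock arcs of the pair, with infinite capacities. Replace each missing stock arc by an *artificial* arc with fixed cost zero and length greater than $4\max_vL_v$.

Take an acyclic flow $\varphi$ of value $\eta=1/80$ from $(1,1)$ to $(1,n)$ that has minimum total length. Among the paths in a decomposition of $\varphi$, let $Q$ have the least fixed cost. Then $f(Q)\le160\sum_{a\text{ a rung}}f_ax_a$.

We call $Q$ the *forward highway*. Let $q_s$ be its first node in period $s$, and let $Q[s,s']$ be its subpath from $q_s$ to $q_{s'}$.

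**Claim.** *Let $s\le s'$. Suppose that a packing of mass at least $2\eta$ consists of paths of length at most $\Lambda$ that use only stock arcs and rungs. Suppose that each leads from some $q_r$ with $r\le s$ to some $q_{r'}$ with $r'\ge s'$. Then $c(Q[s,s'])\le2\Lambda$.*

*Proof.* By the optimality of $\varphi$, there are node potentials $\pi$ with the following properties. Along an unsaturated arc $a$, the potential increases by at most $c_a$. Along an arc with positive flow, it increases by at least $c_a\ge0$. In particular, $\pi$ is nondecreasing along every path of $\varphi$, and $c(Q[s,s'])\le\pi(q_{s'})-\pi(q_s)$.

Fix a real number $\xi$ with $\pi(q_s)\le\xi<\pi(q_{s'})$. The flow $\varphi$ sends at most $\eta$ from $\{\pi\le\xi\}$ to $\{\pi>\xi\}$. Hence the saturated arcs in this direction have total capacity at most $\eta$.

Let $m\ge2\eta$ be the mass of the packing. Each of its paths crosses from the first set to the second. Mass at least $m-\eta\ge m/2$ therefore does so on an unsaturated arc. For a single path, the values of $\xi$ crossed in this way have measure at most $\Lambda$. Integrating over $\xi$ gives $(m/2)(\pi(q_{s'})-\pi(q_s))\le m\Lambda$. □

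Define a *backward highway* symmetrically, using backlog arcs. Buy the non-artificial arcs of both highways for every pair. The total fixed cost is at most $320F$.

### A.2. Shortcuts.

Let $v$ be a demand node of the pair in period $t$, and let $\Lambda=2L_v$. We show that paths of mass at least $1/20$ in its filtered packing can be replaced by walks to $v$ of length at most $5\Lambda$. Each walk consists of arcs of the path that it replaces, free arcs, and at most one stretch of a highway without artificial arcs. A walk without a highway stretch has at most two rungs. A walk with one has at most one rung before the stretch and at most two after it.

A rung uses both nodes of its period. Since paths are simple, the periods of the rungs along a path are strictly increasing or strictly decreasing.

Consider a path $P$ to $v$ with at least two rungs, in increasing periods. It cannot return to the period of an earlier rung, so all its rungs except possibly the last precede period $t$. Let $\sigma(P)$ be the period of its first rung, and let $\tau(P)$ be that of its last rung before $t$. After the latter rung, $P$ follows stock arcs to a node $v'$ in period $t$. It uses at most one rung after $v'$.

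Divide the filtered packing into five classes. One contains the paths with at most one rung. The other four are determined by the direction of the rungs and by the node $v'$. Some class has mass at least $1/5$. If it is the first, no change is needed.

Otherwise, assume by symmetry that the rungs in this class increase. Let $\tau^*$ be the minimum of $\tau(P)$ over the class. The facility of $v'$ has a path of free stock arcs from period $\tau^*$ to $v'$, of length at most $\Lambda$. At least one of the following cases holds.

*Case 1. The paths with $\sigma(P)\ge\tau^*$ have mass at least $1/10$.* Each meets this free path at an end of its first rung. Follow $P$ to that node, take the free path to $v'$, and continue along $P$. The walk has at most two rungs and length at most $2\Lambda$.

*Case 2. The paths with $\sigma(P)<\tau^*$ have mass at least $1/10$.* Consider only these paths. Each contains a subpath of stock arcs and rungs from $q_{\sigma(P)}$ to $q_{\tau(P)}$, where $\sigma(P)<\tau^*\le\tau(P)$.

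Let $s$ be the first period for which the paths with $\sigma(P)\le s$ have mass at least $1/40$. Let $s'$ be the last period for which those with $\tau(P)\ge s'$ have mass at least $1/40$. Two applications of the Claim give

$$c(Q[s,\tau^*])\le2\Lambda,\qquad c(Q[\tau^*,s'])\le2\Lambda.$$

Neither stretch can contain an artificial arc. The paths with $\sigma(P)\ge s$ and $\tau(P)\le s'$ have mass at least $1/10-2/40=1/20$. In each, replace the subpath from $q_{\sigma(P)}$ to $q_{\tau(P)}$ by $Q[\sigma(P),\tau(P)]$. The resulting walks have the required form and length at most $5\Lambda$.

### A.3. Unrolling.

Replace each pair by five copies, called layers $0,\dots,4$, each with the original stock and backlog arcs. Arcs that entered the pair now enter layer 0, and the demands move to layer 4. Join each node to its copy in the next layer by a shipment with no cost. Place copies of the rungs from layer 0 to layer 1, from layer 2 to layer 3, and from layer 3 to layer 4.

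Add one facility for the forward highway. In period $s$, it has a shipment with no cost from the copy of $q_s$ in layer 1, and another to the copy of $q_s$ in layer 2. Its stock arc from $s$ to $s+1$ has length $c(Q[s,s+1])$ and fixed cost zero. This arc is omitted if the stretch contains an artificial arc. Add a facility for the backward highway in the same way.

The new supply network is acyclic and has at most $6w$ facilities. No facility of $S$ has an outgoing arc in it.

Every walk of Section A.2 lifts to this network. Remove any cycles from the lifted walks, and normalize their weights to obtain a unit flow $\hat z^v$. For a demand outside the pairs, use its filtered packing, whose paths never enter a pair. Set $\hat x_a=\max_v\hat z^v_a$.

On each copy of a non-free arc $a$, the value of $\hat x$ is at most $40x_a$, and $a$ has at most three copies. Hence $(\hat x,\hat z)$ is feasible for FL, has fixed cost at most $120F$, and gives each $v$ an average path length of at most $10L_v$.

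Apply Theorem 7, with both the number of facilities and the depth bounded by $6w$. Project the resulting plan onto $G$ and add the highways. Projection does not increase fixed costs or distances. We obtain a plan $H$ with

$$f(H)\le\bigl(120\,(1440w^2)^{6w}+320\bigr)F,\qquad\operatorname{dist}_H(v)\le360\,wL_v\quad(v\in T).$$

This proves Proposition 8. □
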